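# The Effect of Noise and Branching on Goal-Directed Exploration with Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze how long Q-learning takes to find a goal in an unknown state space. Koenig and Simmons bounded this time by $O(ed)$, where $e$ is the number of state-action pairs, provided that an informed agent can force its way to a goal in $d$ steps. Even slight noise can make $d$ infinite. We replace their assumption by the existence of a potential of height $H$ that one unknown action per state decreases on average, with random setbacks of scale $1/\lambda$ and deliberate bursts of size $b$. Outcomes may depend on the whole history. With at most $\Delta$ actions per state, Q-learning with Boltzmann action selection and a constant learning rate reaches a goal after $O(eH(1+b+(\ln\Delta)/\lambda))$ action executions in expectation. It needs neither exploration bonuses nor a model. Over a wide range of parameters, we show that no algorithm does better by more than a constant factor if $b=0$ or if $\Delta$ is a fixed power of $e$. Without bursts, a bound of the original form thus survives exactly when $\lambda=\Omega(\ln\Delta)$.

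**Keywords:** action-penalty representation, Boltzmann exploration, complexity, goal-directed exploration, learning rate, lower bounds, non-Markovian environments, Q-learning

## 1. Introduction

In a **goal-directed exploration problem**, an agent that does not know the effects of its actions must get to a goal state by any route. Koenig and Simmons (1996, Theorem 2) proved that Q-learning does so within $O(ed)$ action executions in deterministic state spaces if every execution is penalized. They extended the bound to $\hat{\text{Q}}$-learning when an opponent chooses the outcomes (their Corollary 4), and showed that it is tight. Their analysis needs no Markov assumption. It does need, in every state, an action that makes progress *every time* it is executed, and so it says nothing about a gridworld with a slippery floor.

Most later work allows noise but assumes fixed transition probabilities. Polynomial bounds are known for model-based algorithms (Kearns and Singh, 2002) and for Q-learning with exploration bonuses (Jin et al., 2018). Even-Dar and Mansour (2001) studied exploration through very optimistic initial values. Suppose that there are $n$ states with $\Delta$ actions each, and that an informed agent needs at most $D$ steps in expectation. Applied to one episode, the regret bounds of Tarbouriech et al. (2021) and Chen et al. (2021) give $\tilde O(n^2\Delta D)$ steps with a model and $\tilde O(n^2\Delta D^5)$ steps without one.

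The work closest to ours combines chance with an unobserved opponent. For $K$ episodes of length $L$, Tian et al. (2021) obtained regret $\tilde O(L^2(n\Delta)^{1/3}K^{2/3})$, which becomes informative after about $n\Delta L^4$ steps. Liu et al. (2026a) made this rate adapt to the opponent. Appel and Kosoy (2025) obtained regret $\tilde O(L\sqrt{n^3\Delta K})$ for normalized rewards when the opponent sees the action. Liu et al. (2026b) obtained the rate $\sqrt K$ for simultaneous moves. These results compare the agent with what a policy can guarantee when the opponent chooses freely at every step. As far as we know, they neither recover $O(ed)$ as the noise vanishes nor determine the time to the first goal up to a constant factor.

We therefore return to the setting of Koenig and Simmons and ask what it costs to weaken their assumption. Theorem 1 bounds the expected number of action executions of Q-learning by

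$$36\,eH\left(1+b+\frac{3\ln\Delta}{\lambda}\right).$$

Their state spaces are the case $H=d$, $b=0$, $\lambda=\infty$. The bound contains no logarithm of the size of the state space, so it is still $O(ed)$ in slippery gridworlds. It also covers environments in which no single execution of an action is promised any chance of progress. Theorem 2 gives a lower bound for all algorithms, which shows in particular that the term $(\ln\Delta)/\lambda$ cannot be improved.

## 2. Notation and Assumptions

Let $S$ be a finite set of states and $G\subseteq S$ a non-empty set of goals. Each $s\notin G$ has a non-empty set $A(s)$ of at most $\Delta$ actions, where $\Delta\ge2$ is the **branching factor**. We put $e:=\sum_{s\notin G}|A(s)|$. The exponential function is always written $\exp$, and $x^+:=\max(x,0)$.

At time $t$, the agent observes its state $s^t$ and executes an action $a^t$. **Nature** then draws $s^{t+1}$ from a distribution that may depend on $a^t$, on the entire past, and on hidden variables of its own. It cannot foresee the agent's future random choices. The history up to and including $s^t$, together with the hidden variables, is denoted by $\mathcal F_t$.

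An **environment** is a state space together with such a strategy of nature. The agent starts outside $G$ and recognizes a goal when it enters one. We study $T:=\min\{t:s^t\in G\}$. The **complexity** of a class of environments is the smallest bound on $\mathbb E T$ that one algorithm can guarantee for the whole class.

## 3. The Q-Learning Algorithm

We use 1-step Q-learning (Watkins, 1989) with the undiscounted action-penalty representation. We reverse the usual sign, so that Q-values are non-negative costs. Let $U(s):=\min_aQ(s,a)$ for $s\notin G$ and $U(s):=0$ for $s\in G$.

> While the current state $s$ is not a goal:
>
> 1. Draw $a\in A(s)$ with probability proportional to $\exp(-\beta Q(s,a))$.
> 2. Execute $a$ and observe the successor $s'$.
> 3. Replace $Q(s,a)$ by $(1-\alpha)Q(s,a)+\alpha(1+U(s'))$.

*Figure 1.* Q-learning with Boltzmann selection

The **learning rate** $\alpha$ and the **inverse temperature** $\beta$ are constant. Boltzmann selection is classical; see, for example, Sutton (1990). By $\beta=\infty$ we mean greedy selection with arbitrary tie breaking, the rule studied by Koenig and Simmons. A superscript $t$ denotes the value of a variable just before $a^t$ is chosen.

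## 4. Certificates

### 4.1. Progress on Average

We measure risk by exponential utility (Howard and Matheson, 1972). Call a bounded random variable $\xi$ **$\lambda$-safe** if

$$\mathbb E\,\xi\le0\quad(\lambda=0),\qquad \mathbb E\exp(\lambda\xi)\le1\quad(0<\lambda<\infty),\qquad \xi\le0\quad(\lambda=\infty).$$

By Jensen's inequality, a $\lambda$-safe variable is $\mu$-safe for every $\mu\in[0,\lambda]$.

**Definition.** A **certificate** of **height** $H$, **index** $\lambda$, and **reserve** $b$ consists of

- a fixed function $h$ with $h=0$ on $G$ and $1\le h\le H$ elsewhere,
- a fixed action $\pi(s)\in A(s)$ for every $s\notin G$, and
- $\mathcal F_t$-measurable **credits** $\kappa^t(s)\in[0,b]$, where the credit of $s$ changes only when $\pi(s)$ is executed in $s$.

However the agent behaves, whenever $s^t=s$ and $a^t=\pi(s)$, the variable

$$\xi^t:=1+h(s^{t+1})-h(s)+\kappa^{t+1}(s)-\kappa^t(s)$$

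must be $\lambda$-safe given $\mathcal F_t$ and $a^t$.

Nothing is required of the other actions. The agent knows neither $h$, nor $\pi$, nor the credits. Certificates arise in at least three ways.

- *Forced progress.* In the safely explorable state spaces of Koenig and Simmons, let $h$ be the worst-case goal distance. This gives $H=d$, $\lambda=\infty$, and $b=0$ for every strategy of nature.

- *Expected progress.* Suppose that nature picks each distribution from a set $P(s,a)$, as in robust dynamic programming (Iyengar, 2005). Markov decision processes are the case of singletons. Let $h$ be the least non-negative solution of $h(s)=1+\min_a\sup_{p\in P(s,a)}\sum_{s'}p(s')h(s')$ with $h=0$ on $G$. If the **expected diameter** $D:=\max_s h(s)$ is finite, we obtain $H=D$, $\lambda=0$, and $b=0$.

- *Amortized progress.* Suppose that the numbers $x=1+h(s')-h(s)$ sum to at most $b$ over any block of consecutive executions of $\pi(s)$ in $s$. This is a burstiness constraint of the kind used by Cruz (1991). Let $y$ be the largest sum over a block of the most recent executions, including the empty block. Each execution changes $y$ to $(y+x)^+\ge y+x$. Thus, the credit $b-y$ gives a certificate with $\lambda=\infty$.

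The first lemma shows that, without reserve, the index can always be made positive.

**LEMMA 1** *A certificate of height $D$, index $0$, and reserve $0$ yields one of height $2D\ln2$, index $1/(2D)$, and reserve $0$.*

*Proof.* Let $\lambda:=1/(2D)$ and $h':=2D\ln(1+h/D)$. Then $h\le h'\le2D\ln2$ and $\exp(\lambda h')=1+h/D$. If $\pi(s)$ is executed in $s$ and leads to $s'$, then

$$\mathbb E\exp\big(\lambda(h'(s')-h'(s))\big)\le\frac{D+h(s)-1}{D+h(s)}\le1-\frac1{2D}\le\exp(-\lambda).\qquad∎$$

### 4.2. Initial Q-Values

**Definition.** The initial Q-values are **admissible** for a certificate iff $0\le Q^0(s,a)\le H+1$ and $Q^0(s,\pi(s))\le h(s)$ for all $s\notin G$ and $a\in A(s)$.

Zero-initialized values are admissible for every certificate. Values that are admissible in the sense of Koenig and Simmons are, after the change of sign, admissible for the forced-progress certificate.

## 5. Complexity Analysis

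We first bound the time that Q-learning needs, then construct environments that are hard for every algorithm, and finally apply the results to particular state spaces.

### 5.1. The Upper Bound

Fix a certificate with $\lambda>0$ and admissible initial values. Assume that $\beta$ is finite and

$$\beta\ge4\ln\Delta,\qquad 0<\alpha\le\tfrac14,\qquad 4\alpha b\le1,\qquad 3\alpha\beta\le\lambda.\tag{1}$$

Let $\tau:=\min(T,t_{\max})$ for an arbitrary integer $t_{\max}$. Since $0\le Q^t\le H+1+t$, all expectations below are finite.

The argument has two parts: the sum of the Q-values grows steadily, and it cannot grow large. The second part is where noise matters. A few bad outcomes can make $\pi(s)$ look poor, after which a greedy agent stops correcting its estimate. This is the "hot stove effect" (Denrell and March, 2001; Niv et al., 2002). Nature can then spread the error by steering the agent through $s$. Excluding such errors in all states by a union bound would cost a logarithm of the size of the state space. We instead allow them and show that, under Boltzmann selection, they die out faster than they spread.

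Lemma 2 is the first part. It adapts the invariant of Koenig and Simmons (1996, Lemma 1). Let $\Phi^t$ be the sum of all Q-values at time $t$, and let $g^t:=Q^t(s^t,a^t)-U^t(s^t)$.

**LEMMA 2** *For all $t<T$,*

$$U^t(s^{t+1})\le U^{t+1}(s^{t+1})\le U^t(s^{t+1})+\alpha.\tag{2}$$

*Moreover,*

$$\sum_{t<\tau}(1-\alpha-g^t)\le\Phi^\tau/\alpha+H,\tag{3}$$

*and $\mathbb E\tau\le2\,\mathbb E\Phi^\tau/\alpha+2H$.*

*Proof.* If $s^{t+1}\ne s^t$, then $U(s^{t+1})$ does not change. Otherwise, the updated Q-value lies between $U^t(s^t)+\alpha$ and its old value plus $\alpha$. This proves (2). Consequently,

$$\frac{\Phi^{t+1}-\Phi^t}{\alpha}=1+U^t(s^{t+1})-U^t(s^t)-g^t\ge1-\alpha-g^t+U^{t+1}(s^{t+1})-U^t(s^t).$$

Summation gives (3), because $\Phi^0\ge0$, $U^\tau\ge0$, and $U^0(s^0)\le H$.

In state $s$, action $a$ is chosen with probability $p(a)\le\exp(-\beta(Q(s,a)-U(s)))$. Hence

$$\beta\,\mathbb E[g^t\mid\mathcal F_t]\le-\sum_ap(a)\ln p(a)\le\ln\Delta.$$

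By (1), each summand in (3) therefore has conditional expectation at least $1/2$. ∎

For the second part, we compare the values with $2h$. The factor two leaves one unit of slack per step. Define the **excess** of the current state, the excess of the successor as used in the update, and the excess of the action $\pi(s)$ by

$$X^t:=U^t(s^t)-2h(s^t),\qquad \bar X^t:=U^t(s^{t+1})-2h(s^{t+1}),$$

$$Y^t(s):=Q^t(s,\pi(s))-2h(s)+2\alpha\kappa^t(s).$$

We have $\bar X^t\le X^{t+1}$ by (2), and $U^t(s)-2h(s)\le Y^t(s)$ for $s\notin G$. Initially, $Y^0(s)\le-h(s)+1/2\le0$. The number $Y^t(s)$ changes only when $\pi(s)$ is executed in $s$. In that case, the update rule gives

$$\begin{aligned}
Y^{t+1}(s)&=(1-\alpha)\big(Q^t(s,\pi(s))-2h(s)\big)+\alpha\big(\bar X^t-1+2\xi^t+2\kappa^t(s)\big)\\
&=(1-\alpha)Y^t(s)+\alpha\big(\bar X^t-1+2\alpha\kappa^t(s)\big)+2\alpha\xi^t\\
&\le(1-\alpha)\Big(Y^t(s)+\frac{2\alpha}{1-\alpha}\,\xi^t\Big)+\alpha\Big(\bar X^t-\frac12\Big).
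\end{aligned}\tag{4}$$

Lemma 3 bounds all the excess that ever enters an update, independently of the length of the run. It uses an exponential potential, in the manner of Hajek (1982).

**LEMMA 3** $\ \mathbb E\sum_{t<\tau}\exp(\beta\bar X^t)\le2(1+e/\alpha)$.

*Proof.* Let

$$Z^t(s):=\exp(\beta Y^t(s)),\qquad \Psi^t:=\frac1\alpha\sum_{s\notin G}|A(s)|\,Z^t(s).$$

Then $\Psi^0\le e/\alpha$. Consider a time $t<\tau$ and write $s=s^t$. If $a^t=\pi(s)$, then (4) and the convexity of $\exp$ give

$$Z^{t+1}(s)\le(1-\alpha)Z^t(s)\exp(\mu\xi^t)+\alpha\exp(-\beta/2)\exp(\beta\bar X^t),$$

where $\mu:=2\alpha\beta/(1-\alpha)\le3\alpha\beta\le\lambda$. The conditional expectation of $\exp(\mu\xi^t)$ is thus at most one. Let $p$ be the probability of choosing $\pi(s)$. The other actions leave $\Psi$ unchanged, so

$$\mathbb E[\Psi^{t+1}-\Psi^t\mid\mathcal F_t]\le-|A(s)|\,p\,Z^t(s)+\Delta\exp(-\beta/2)\,\mathbb E[\exp(\beta\bar X^t)\mid\mathcal F_t].$$

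Boltzmann selection guarantees

$$|A(s)|\,p\ge\exp\big(-\beta(Q^t(s,\pi(s))-U^t(s))\big),$$

and therefore $|A(s)|\,p\,Z^t(s)\ge\exp(\beta X^t)$. Also, $\Delta\exp(-\beta/2)\le1/\Delta\le1/2$.

Put $W:=\mathbb E\sum_{t<\tau}\exp(\beta X^t)$ and $\bar W:=\mathbb E\sum_{t<\tau}\exp(\beta\bar X^t)$. Summing over $t$ yields

$$\mathbb E\Psi^\tau+W\le e/\alpha+\bar W/2.$$

If $s^\tau\in G$, then $\exp(\beta X^\tau)=1$. Otherwise, $\exp(\beta X^\tau)\le Z^\tau(s^\tau)\le\Psi^\tau$. Since $\bar X^t\le X^{t+1}$, we obtain

$$\bar W\le W+1+\mathbb E\Psi^\tau\le1+e/\alpha+\bar W/2.\qquad∎$$

Theorem 1 combines the two parts.

**THEOREM 1** *Suppose that the environment has a certificate of height $H$, index $\lambda>0$, and reserve $b$. Q-learning with admissible initial values and parameters that satisfy (1) has $\mathbb ET\le9eH/\alpha$. In particular, for $\beta=4\ln\Delta$ and $1/\alpha=4+4b+12(\ln\Delta)/\lambda$,*

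$$\mathbb ET\le36\,eH\left(1+b+\frac{3\ln\Delta}{\lambda}\right).$$

*If $\lambda=\infty$, then greedy selection may be used instead, and $T\le9eH/\alpha$ with probability one.*

*Proof.* Let $\Gamma^t:=\sum_{s,a}(Q^t(s,a)-2H-1)^+$, so that $\Gamma^0=0$. The target $1+U^t(s^{t+1})$ of an update is at most $2H+1+\bar X^t$. Hence $\Gamma^{t+1}\le\Gamma^t+\alpha(\bar X^t)^+$, and

$$\Phi^\tau\le e(2H+1)+\alpha\sum_{t<\tau}(\bar X^t)^+.\tag{5}$$

Because $\beta\ge2$, we have $x^+\le\exp(\beta x)/4$ for all $x$. Lemma 3 now gives

$$\mathbb E\Phi^\tau\le e(2H+1)+(\alpha+e)/2\le4eH.$$

By Lemma 2, $\mathbb E\tau\le8eH/\alpha+2H\le9eH/\alpha$. Let $t_{\max}\to\infty$.

Now let $\lambda=\beta=\infty$. Inequalities (2)–(5) do not depend on the selection rule. If $Y^t\le0$ everywhere, then $\bar X^t\le0$, and (4) with $\xi^t\le0$ gives $Y^{t+1}\le0$ everywhere. By induction, the sum in (5) vanishes and $\Phi^\tau\le3eH$. Since $g^t=0$, inequality (3) gives $3\tau/4\le3eH/\alpha+H$, which implies the claim. ∎

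### 5.2. The Lower Bound

The lower bound of Koenig and Simmons makes the agent walk a long way before it can try each action. Ours makes it try the same actions again in each of many rounds. In every round, it must find $K$ hidden leaves of a tree. Finding the last of them takes a factor of order $\ln K$ longer than finding a given one, yet a round adds only the depth of the tree to the height of the certificate.

Trees with a hidden leaf are standard in reinforcement-learning lower bounds (Jaksch, Ortner, and Auer, 2010). To reuse the tree across rounds, we borrow path copying from persistent data structures (Sarnak and Tarjan, 1986).

#### 5.2.1. The Environments

Fix $\lambda\in(0,\infty]$ and $b\ge0$. Choose integers $1\le m<c$ and alphabet sizes $\sigma_1,\dots,\sigma_c$. Put $B:=\sigma_1\cdots\sigma_m$ and $N:=\sigma_1\cdots\sigma_c$. Choose integers $R\ge1$ and $K\ge2$, and put $J:=RK$. We require

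$$2\le\sigma_i\le\min(\Delta,B),\qquad 2K^2\le B,\qquad 2J\le N.\tag{6}$$

Let $\nu:=\lfloor b/c\rfloor$ and $q:=1-\exp(-2c\lambda)$, with $q=1$ if $\lambda=\infty$.

A **word** of length $i\le c$ has its letters in the first $i$ alphabets. An environment is specified by a **password** $w$ and **keys** $z_1,\dots,z_J$, all of them words of length $c$. Key $j$ belongs to **round** $\rho(j):=\lceil j/K\rceil$. The keys of one round must have distinct prefixes of length $m$.

There is one goal. Every other state has a **label**, which is a word $u$ with $|u|<c$, and one action for each possible next letter. These states are of three kinds:

- *Upper states* $(u,j)$, for $|u|<m$ and $1\le j\le J$. Those with the empty label are the **roots**.
- *Lower states.* There is an original $[u]$ for every $u$ with $m\le|u|<c$. There is also a copy $\langle j,i\rangle$ for every $j$ and every $m\le i<c$, whose label is the prefix of $z_j$ of length $i$.
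- *Gate states*, one for every $u$ with $|u|<c$.

The agent observes the names of the states. The set of names and the action sets do not depend on the keys or the password. The upper states have at most $2JB$ actions in total, the copies at most $(c-1)JB$, and the originals and the gate at most $2N$ each. The number of actions is thus at most

$$4N+(c+1)JB.\tag{7}$$

Nature remembers which keys have been **found**. Let $j^*$ be the least index of an unfound key. The current round is $\rho(j^*)$, and its unfound keys are **active**. If $|u|<m$, the **current state for $u$** is $(u,j^*)$. Otherwise, it is $\langle j,|u|\rangle$ for the largest found $j$ whose key has prefix $u$, or $[u]$ if there is no such $j$. The agent starts at the current root and moves as follows.

1. In an upper or lower state with label $u$ and $|u|<c-1$, action $x$ leads to the current state for $ux$.
2. In a lower state with label $u$ and $|u|=c-1$, action $x$ **tests** the word $ux$. If this word is an active key and has already been tested at least $\nu$ times in this round, the key is found with probability $q$. The agent then moves to the gate state with the empty label, or to the goal if all $J$ keys are found. In all other cases, it moves to the current root.
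3. In the gate, action $x$ leads from label $u$ to label $ux$. If $|u|=c-1$, it leads instead to the goal when $ux=w$, and to the current root otherwise.

Thus, each key buys one guess at the password. An informed agent needs only one key, and the next lemma shows that it gets there quickly.

**LEMMA 4** *Each of these environments has a certificate of index $\lambda$, reserve $b$, and height $c(R+2)+(\ln2)/\lambda$.*

*Proof.* We **assign** certain states to keys. An upper state $(u,j)$ is assigned to $j$ if $u$ is a prefix of $z_j$. An original is assigned to the least $j$ whose key extends its label. A copy $\langle j',i\rangle$ is assigned to the least $j>j'$ whose key extends its label. If no such key exists, the state is unassigned. Gate states whose label is not a prefix of $w$ are also unassigned.

Put $h_0:=c+(\ln2)/\lambda$. For a state with label $u$, define

$$h:=\begin{cases}
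h_0+c\rho(j)-|u|&\text{if it is assigned to }j,\\
h_0+c(R+1)-|u|&\text{if it is unassigned,}\\
c-|u|&\text{if it is a gate state and }u\text{ is a prefix of }w.
\end{cases}$$

In these three cases, $\pi$ chooses the next letter of $z_j$, an arbitrary letter, and the next letter of $w$, respectively. All credits start at $b$.

In the third case, $h$ drops by one. In the second case, it drops by at least one, because states with labels of length $i$ have $h\le h_0+c(R+1)-i$ and roots have $h\le h_0+cR$.

It remains to treat assigned states. Keys that share a prefix $u$ of length at least $m$ lie in different rounds, so the found ones among them precede the unfound ones. The current lower state for $u$ is therefore assigned to the least unfound key with prefix $u$, if there is one, and is unassigned otherwise. A current upper state can only be assigned to $j^*$.

Suppose that the agent occupies a state $s$ with label $u$ that is assigned to $j$. This state is current, so $j$ is the least unfound key with prefix $u$. If $|u|<c-1$, then the current state for the next prefix of $z_j$ is also assigned to $j$, and $h$ drops by one. If $|u|=c-1$, then $h(s)=h_0+c(\rho(j)-1)+1$, and there are three possibilities.

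- Key $j$ belongs to a later round than the current one. Then the successor has $h\le h_0+c(\rho(j)-1)$, so $h$ drops by at least one.
- Key $j$ is active, and this is one of its first $\nu$ tests in the round. The successor $s'$ is a root with $1+h(s')-h(s)=c$. We lower the credit of $s$ by $c$, which makes $\xi^t=0$. This happens at most $\nu$ times at $s$, and $\nu c\le b$.
- Key $j$ is active, and this is a later test. Then $\xi^t\le c-h_0=-(\ln2)/\lambda$ with probability $q$, and $\xi^t=c$ otherwise. For $\lambda=\infty$, this means $\xi^t\le0$. For finite $\lambda$, put $y:=\exp(-c\lambda)$. Then $q=1-y^2$ and $\mathbb E\exp(\lambda\xi^t)\le(1-y^2)/2+y\le1$. ∎

#### 5.2.2. The Time Needed by Any Algorithm

Draw the password uniformly. Draw the keys of each round uniformly subject to the prefix condition, independently of the other rounds and of the password.

**LEMMA 5** *For this distribution, every algorithm has*

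$$\mathbb ET\ge\frac{RN}{8}\max\Big(c,\ b,\ \frac{\ln K}{\lambda}\Big).$$

*Proof.* Fix the random bits of the algorithm. We may also tell it the index of each key when that key is found.

Consider the **locked** environment, in which every passage through the gate ends at the current root. Its run does not depend on $w$ and makes at most $J-1$ guesses. Given this run, all guesses are wrong with probability at least $1-J/N\ge1/2$, and then the true run is identical. Hence $\mathbb ET$ is at least half the expected length of the locked run. We may assume that the locked run ends with probability one, since otherwise there is nothing to prove.

Let

$$t^*:=\frac N2\max\Big(\nu+1,\ \frac{\ln K}{c\lambda}\Big).$$

We claim that each round of the locked run contains more than $t^*$ tests with probability at least $1/2$. Each test takes $c$ action executions from a root, so the claim gives $\mathbb ET\ge cRt^*/4$. The lemma follows, because $c(\nu+1)\ge\max(c,b)$.

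The state names that the agent sees are determined by its own actions and by the indices that its tests have found. Its observations before a round are therefore independent of the keys of that round. We condition on these observations. Each test in the round is then a function of the earlier test results.

Consider first an experiment in which the $K$ keys are independent and uniform, without the prefix condition. After the first $\nu$ tests of a word, each further test of it finds each unfound key equal to it, independently with probability $q$. Extend the algorithm arbitrarily to results that it cannot otherwise meet, and let it go on testing after all keys are found.

Let $n_t(z)$ count the tests of $z$ among the first $t$ tests. With the convention $0^0=1$, put

$$f(i):=(1-q)^{(i-\nu)^+},\qquad V_t:=\frac1N\sum_zf(n_t(z)).$$

At most $t/(\nu+1)$ words have been tested more than $\nu$ times, so $V_t\ge1-t/((\nu+1)N)$. For finite $\lambda$, Jensen's inequality also gives $V_t\ge(1-q)^{t/N}=\exp(-2c\lambda t/N)$. Thus, $V_t\ge1/K$ for all $t\le t^*$.

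Let $k_t$ be the number of unfound keys after $t$ tests. The likelihood of the results factorizes over the keys. Given the results, the unfound keys are therefore independent, and each equals $z$ with probability $f(n_t(z))/(NV_t)$. The next test, and hence $V_{t+1}$, is determined by the results. Each unfound key survives that test independently with probability $V_{t+1}/V_t$. For $t+1\le t^*$, the binomial theorem gives

$$\mathbb E\left[\Big(1-\frac1{KV_{t+1}}\Big)^{k_{t+1}}\ \Big|\ \text{first }t\text{ results}\right]=\Big(1-\frac1{KV_t}\Big)^{k_t}.$$

This martingale is non-negative and equals one when $k_t=0$. All keys are thus found within $t^*$ tests with probability at most $(1-1/K)^K<3/8$.

The prefix condition holds in this experiment with probability at least $1-K^2/(2B)\ge3/4$. Conditioned on it, the experiment is the actual round, which therefore ends within $t^*$ tests with probability at most $1/2$. ∎

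It remains to choose the parameters.

**THEOREM 2** *For every $\varepsilon\in(0,1)$, there is a constant $C$ with the following property. Let $e$ and $\Delta$ be integers, and suppose that*¹

$$2\le\Delta\le e,\qquad C\log_\Delta e\le H\le e^{1-\varepsilon},\qquad \lambda\ge1/H,\qquad b\ge0.$$

*For every algorithm, even a randomized one that knows these parameters, there is an environment with at most $e$ actions, branching factor at most $\Delta$, and a certificate of height $H$, index $\lambda$, and reserve $b$, in which*

$$\mathbb ET\ge\frac{eH}{C}\left(1+\frac{b}{\log_\Delta e}+\frac{\ln\Delta}{\lambda}\right).$$

*Proof.* Since $e\ge H\ge C$, we may assume that $e$ is large in terms of $\varepsilon$. Put

$$\ell:=\lfloor\log_2(e/8)\rfloor,\qquad \ell_1:=\lfloor\varepsilon\ell/2\rfloor,\qquad v:=\min(\lfloor\log_2\Delta\rfloor,\ell_1).$$

Write $\ell_1$ as a sum of $m:=\lceil\ell_1/v\rceil$ integers from $[1,v]$, and $\ell-\ell_1$ as a sum of $\lceil(\ell-\ell_1)/v\rceil$ such integers. Let $\sigma_1,\dots,\sigma_c$ be the corresponding powers of two, in this order. Then $B=2^{\ell_1}\le e^{\varepsilon/2}$ and $e/16<N\le e/8$. For large $e$, we have $v\ge(\varepsilon/4)\log_2\Delta$, so

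$$c\le3\ell/v\le(12/\varepsilon)\log_\Delta e.$$

Let $K:=\lfloor\sqrt{B/2}\rfloor$ and $R:=\lfloor H/(4c)\rfloor-2$. For large $e$, we have $K\ge2$ and $\ln K\ge(\varepsilon/5)\ln e$. If $C\ge288/\varepsilon$, then $H\ge24c$ and $R\ge H/(8c)$. Furthermore, for large $e$,

$$(c+1)JB\le HB^{3/2}\le e^{1-\varepsilon/4}\le e/32.$$

Hence (6) holds, and (7) is at most $e$. The height in Lemma 4 is at most $H/4+H\ln2\le H$. By Lemma 5, some choice of keys and password gives

$$\mathbb ET\ge\frac{eH}{1024}\max\Big(1,\ \frac bc,\ \frac{\ln K}{c\lambda}\Big)\ge\frac{eH}{1024}\max\Big(1,\ \frac{\varepsilon b}{12\log_\Delta e},\ \frac{\varepsilon^2\ln\Delta}{60\lambda}\Big).$$

The theorem follows for sufficiently large $C$. ∎

Together, the two theorems determine the complexity.

**COROLLARY 1** *In the range of Theorem 2, suppose that $b=0$ or $\Delta\ge e^\varepsilon$. Then goal-directed exploration has complexity*

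$$\Theta\left(eH\Big(1+b+\frac{\ln\Delta}{\lambda}\Big)\right),$$

*with constants that depend only on $\varepsilon$. Zero-initialized Q-learning attains it.*

### 5.3. Particular State Spaces

Suppose first that only the expected diameter is bounded. Lemma 1 and Theorem 1 give an upper bound. For the converse, use Theorem 2 with $H=D$, $\lambda=1/D$, and $b=0$, and let $P(s,a)$ consist of the distributions that nature can use for $a$ in $s$. A certificate of index $1/D$ also has index $0$, so the expected diameter is at most $D$.

**COROLLARY 2** *If the expected diameter is at most $D$, then suitably tuned zero-initialized Q-learning has $\mathbb ET\le50\,eD(1+6D\ln\Delta)$ against every strategy of nature. For $2\le\Delta\le e$ and $C\log_\Delta e\le D\le e^{1-\varepsilon}$, the complexity is $\Theta(eD^2\ln\Delta)$.*

One therefore cannot simply replace $d$ by $D$ in the bound $O(ed)$, whatever the algorithm. This lower bound uses nature's memory and makes no claim about fixed transition probabilities.

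Gridworlds are much easier. Consider one with four moves, arbitrary obstacles, noise-free goal distances $gd(s)$, and $d:=\max_s gd(s)<\infty$. When a move **slips**, nature leaves the agent in place or puts it on any adjacent free square. The worst-case diameter is then infinite. Let $\pi$ follow shortest paths.

- If each move slips with conditional probability at most $1/5$, take $h:=4\,gd$ and $\lambda:=(\ln2)/4$. Then $\mathbb E\exp(\lambda\xi^t)\le2^{1/4}(\frac45\cdot\frac12+\frac15\cdot2)<1$. Theorem 1 gives $\mathbb ET=O(ed)$ with $\alpha=1/100$ and $\beta=4\ln4$, regardless of the size of the grid.

- Suppose instead that nature chooses the slips, subject to at most $k/4+r$ slips among any $k$ consecutive executions of the same state-action pair. With $h:=2\,gd$, the numbers $1+h(s')-h(s)$ equal $-1$ without a slip and are at most $3$ with one. They sum to at most $4r$ over every block. Greedy Q-learning with $\alpha=1/(4+16r)$ thus needs $O(ed(1+r))$ action executions on every run.

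## 6. Extensions

Theorem 1 assumes that $\lambda$ and $b$ are the same in all states, and that they are known when $\alpha$ is chosen. Both assumptions can be relaxed.

- *Local noise:* Let the index $\lambda(s)$, the reserve $b(s)$, and the learning rate $\alpha(s)$ depend on the state, and let them satisfy (1) in every state. Use $\alpha(s)$ in the definition of $Y^t(s)$. In $\Phi/\alpha$, $\Gamma/\alpha$, and $\Psi$, divide the terms of state $s$ by $\alpha(s)$ instead of $\alpha$. Each update affects one state only, so the proofs apply with $\sum_s|A(s)|/\alpha(s)$ in place of $e/\alpha$. Tuning each rate as in Theorem 1 gives
$$\mathbb ET\le36H\sum_{s\notin G}|A(s)|\Big(1+b(s)+\frac{3\ln\Delta}{\lambda(s)}\Big).$$

- *Unknown parameters:* Suppose that the agent knows only $\Delta$. In stage $k=1,2,\dots$, it runs zero-initialized Q-learning with $\beta=4\ln\Delta$ for $2^k$ steps with each of the rates $2^{-2},\dots,2^{-k-1}$. Fix any certificate of positive index. Let $\alpha^*$ be the largest power of two that satisfies (1), and put $M:=9eH/\alpha^*$. The certificate remains valid after any history. Once $2^k\ge4M$, the stage includes $\alpha^*$ and, by Markov's inequality, succeeds with conditional probability at least $3/4$. Stage $k$ has length $k2^k$, so $\mathbb ET=O(M\log M)$. This holds for all such certificates at once.

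## 7. Conclusion

We have extended the $O(ed)$ bound for goal-directed exploration from state spaces in which progress can be forced to environments in which it occurs only on average. Q-learning with action penalties needs no augmentation for this. A constant learning rate absorbs setbacks, and Boltzmann selection keeps the resulting errors from spreading. The cost is a factor of order $1+b+(\ln\Delta)/\lambda$, which does not depend on the size of the state space. In the range of Corollary 1, every algorithm pays this factor, including algorithms that learn models.

Two questions remain open. For a large reserve and a small branching factor, our bounds can differ by a factor of order $\log_\Delta e$. Our lower bound also does not cover heights above $e^{1-\varepsilon}$, where other algorithms may be faster than Q-learning.

## Notes

1. A condition of the form $H=\Omega(\log_\Delta e)$ is necessary. If $b=0$, following $\pi$ reaches a goal within $\lceil2H\rceil$ steps with probability at least $1/2$. A uniform random walk therefore needs only $O(H\Delta^{2H+1})$ steps in expectation, however large $e$ is.

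## References

A. Appel and V. Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

L. Chen, M. Jafarnia-Jahromi, R. Jain, and H. Luo. Implicit finite-horizon approximation and efficient optimal algorithms for stochastic shortest path. In *Proceedings of NeurIPS*, 2021.

R.L. Cruz. A calculus for network delay, part I: Network elements in isolation. *IEEE Transactions on Information Theory*, 37(1):114–131, 1991.

J. Denrell and J.G. March. Adaptation as information restriction: The hot stove effect. *Organization Science*, 12(5):523–538, 2001.

E. Even-Dar and Y. Mansour. Convergence of optimistic and incremental Q-learning. In *Proceedings of NIPS*, 2001.

B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14(3):502–525, 1982.

R.A. Howard and J.E. Matheson. Risk-sensitive Markov decision processes. *Management Science*, 18(7):356–369, 1972.

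G.N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *Journal of Machine Learning Research*, 11:1563–1600, 2010.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M.I. Jordan. Is Q-learning provably efficient? In *Proceedings of NeurIPS*, 2018.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

S. Koenig and R.G. Simmons. The effect of representation and knowledge on goal-directed exploration with reinforcement-learning algorithms. *Machine Learning*, 22:227–250, 1996.

J. Liu, H. Luo, Z. Zhang, and L.J. Ratliff. Online learning for uninformed Markov games: Empirical Nash-value regret and non-stationarity adaptation. arXiv:2602.07205, 2026a.

J. Liu, H. Luo, L.J. Ratliff, and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026b.

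Y. Niv, D. Joel, I. Meilijson, and E. Ruppin. Evolution of reinforcement learning in uncertain environments: A simple explanation for complex foraging behaviors. *Adaptive Behavior*, 10(1):5–24, 2002.

N. Sarnak and R.E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM*, 29(7):669–679, 1986.

R.S. Sutton. Integrated architectures for learning, planning, and reacting based on approximating dynamic programming. In *Proceedings of ICML*, pages 216–224, 1990.

J. Tarbouriech, R. Zhou, S.S. Du, M. Pirotta, M. Valko, and A. Lazaric. Stochastic shortest path: Minimax, parameter-free and towards horizon-free regret. In *Proceedings of NeurIPS*, 2021.

Y. Tian, Y. Wang, T. Yu, and S. Sra. Online learning in unknown Markov games. In *Proceedings of ICML*, 2021.

C.J. Watkins. *Learning from Delayed Rewards*. PhD thesis, King's College, Cambridge University, 1989.
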